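# When Can the Central Subspace Be Estimated Consistently?

Claude

*Autonomous unpublished manuscript*

**Abstract**

By measuring the roughness of conditional means given linear indices, we identify what must replace the linearity condition when nothing is assumed about the response. Throughout, the number $p$ of predictors is fixed. The predictors have a finite mean and a square-integrable density, positive on a convex set and zero elsewhere. For an arbitrary class of such designs, we give a necessary and sufficient condition for the central subspace (CS), including its dimension, to be consistently estimable under every link. For closed classes, it says that the conditional means can be approximated by step functions at one common rate, however slow. A companion theorem for binary responses characterizes the link classes whose dimension can be tested consistently under every design. Some restriction is unavoidable: no estimator of the dimension is consistent over all models with independent, nearly normal predictors, infinitely differentiable density and link, and linearity at the CS. On the other hand, one slice-based estimator is always exhaustive. It is also consistent under every link unless the $d$-dimensional CS lies in a set, determined by the design, of Hausdorff dimension at most $(d-1)(p-d)$. This bound is sharp among estimators that are always exhaustive.

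KEY WORDS: conditional independence; linearity condition; sliced regression; structural dimension; universal consistency

## 1. INTRODUCTION

Sliced inverse regression (Li, 1991) made it possible to reduce the dimension of a regression without modeling the response. The price is a linearity condition on the predictors. The same condition, or a stronger one, underlies sliced average variance estimation (Cook and Weisberg, 1991) and contour regression (Li et al., 2005). When imposed in every direction, it amounts to elliptical symmetry (Eaton, 1986).

Forward methods remove this condition (Xia et al., 2002; Xia, 2007; Yin and Li, 2011). In particular, the sliced regression of Wang and Xia (2008) recovers the entire central subspace (Cook, 1998, CS) and selects its dimension consistently by cross-validation. These guarantees rest on the regularity needed for kernel smoothing. The semiparametric approach (Ma and Zhu, 2012) and recent predictive methods for choosing the dimension (Yu et al., 2026) likewise require convergence rates for estimated components. In each case one assumption has been exchanged for another. It is natural to ask whether any assumption is needed and, if so, exactly which.

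Work on conditional independence gives part of the answer. Shah and Peters (2020) proved that a test which is valid over all continuous null distributions has no power beyond its level. Valid tests exist for a known design (Candès et al., 2018) and under smoothness (Neykov et al., 2021). Consistency at each fixed distribution is a different requirement from uniform validity. It is governed by topological criteria on the joint law (Le Cam and Schwartz, 1960; Dembo and Peres, 1994). Boeken et al. (2026) used such criteria to show that conditional independence has, in general, no consistent finite-precision test. To our knowledge, this literature does not determine which assumptions on the predictors alone are both necessary and sufficient, even when the conditioning variable is known.

We answer this question for fixed $p$ and for the designs described in the abstract.

- The CS is consistently estimable under all links if and only if the class of designs is *tame*, a property of the predictors alone. A related condition characterizes the existence of valid and consistent tests of the dimension (Theorem 2).
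- If the design is left unrestricted and the response is binary, consistent testing against all higher-dimensional models is possible if and only if the null links share an approximation rate (Theorem 3).
- Independence of the predictors, closeness to normality, infinite differentiability and linearity at the CS do not suffice, even together (Theorem 4).
- For each design, the failure can be confined to a set of subspaces of small Hausdorff dimension (Theorem 5).

Several tools are borrowed. Our criterion is a binned conditional covariance, in the spirit of Fukumizu et al. (2009), who proved consistency for a known dimension under continuity conditions. Its bias has the product form exploited by Ma and Zhu (2012) and Shah and Peters (2020). The use of weak continuity together with Baire's theorem comes from the topological literature cited above. Theorem 4 uses a diagonal construction of the kind found in Devroye and Lugosi (2002), and Theorem 5 adapts the projection estimate of Falconer (1982).

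Section 2 describes the estimator and states the results. Section 3 applies them to familiar classes, and Section 4 discusses their limits. All proofs are in the appendices.

## 2. THE SLICED COVARIANCE METHOD

### 2.1. Model and Notations

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with $p\ge2$ fixed. A *design* is a density $f$ of $X$ that is positive almost everywhere on an open convex set $\Omega_f$, vanishes elsewhere, and satisfies $\|f\|_2<\infty$ and $E|X|<\infty$. Let $\mathcal K_M$ be the set of designs for which both quantities are at most $M$. A *link* is any conditional distribution of $Y$ given $X$, and a *model* is a design together with a link. A binary link is identified with the function $P(Y=1\mid X=\cdot)$.

Write $P_S$ for the orthogonal projection onto a subspace $S$. The CS, denoted by $\mathcal S_{y|x}$, is the smallest $S$ such that

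$$Y\perp\!\!\!\perp X\mid P_SX.$$

Its dimension is $d_0\in\{0,\dots,p\}$. Since $\Omega_f$ is convex, a bounded function on $\Omega_f$ depends only on $P_Sx$, up to a null set, if and only if its distributional derivatives along $S^\perp$ vanish. Hence the CS exists, and

$$\mathcal S_{y|x}^\perp=\{v:\ \partial_vP(Y\le y\mid X=\cdot)=0\text{ on }\Omega_f\text{ for all }y\}.\tag{2.1}$$

Let $\mathcal V_k$ be the compact set of $p\times k$ matrices with orthonormal columns. For $k=0$, conditioning on $A^\top X$ means no conditioning. Estimators and tests are measurable and may be randomized.

### 2.2. The Motivation

Let $\gamma_k$ be the standard normal law on $\mathbb R^k$. We represent the response by all of its slices and the predictor by its Fourier features:

$$z=\{I(Y\le y)\}_{y}\in L^2(\gamma_1),\qquad \Phi(X)=\{e^{it^\top X}\}_{t}\in L^2(\gamma_p).$$

Both have norm at most one, and $\|\Phi(x)-\Phi(x')\|\le|x-x'|$.

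For an integer $L\geq 1$, divide $[-L,L)^k$ into half-open cubes of side $1/L$, and treat the rest of $\mathbb R^k$ as one more cell. For $A\in\mathcal V_k$, let $E_A$ denote expectation given $A^\top X$, and $E_{A,L}$ expectation given the cell containing $A^\top X$. Define two elements of $L^2(\gamma_1\times\gamma_p)$,

$$\Gamma(A)=E\{(z-E_Az)\otimes\Phi\},\qquad \Gamma_L(A)=E\{(z-E_{A,L}z)\otimes\Phi\},$$

and two numbers in $[0,1]$,

$$\omega_L(f,A)=\big(E\|E_A\Phi-E_{A,L}\Phi\|^2\big)^{1/2},\qquad \nu_L(A)=\big(E\|E_Az-E_{A,L}z\|^2\big)^{1/2}.$$

The number $\omega_L$ depends only on the design. The linearity condition asks that a conditional mean of the predictors be linear. In comparison, $\omega_L$ measures how far such conditional means are from step functions.

**Proposition 1.** *In every model:*

*(i) $\Gamma(A)=0$ if and only if the span of $A$ contains $\mathcal S_{y|x}$;*

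*(ii) $\|\Gamma_L(A)-\Gamma(A)\|\le\nu_L(A)\,\omega_L(f,A)$;*

*(iii) $\sup_{A\in\mathcal V_k}\omega_L(f,A)\to0$ as $L\to\infty$, and $\Gamma$ is continuous on $\mathcal V_k$.*

Thus $\omega_L$ controls the bias of one particular criterion. The next proposition shows that it limits every other method as well. We say that models $P_N$ *imitate* a model $P$ if $E_{P_N}\psi\to E_P\psi$ as $N\to\infty$, for every fixed $n$ and every bounded measurable statistic $\psi$ of $n$ observations.

**Proposition 2.** *Let $1\le k<p$. Suppose that $f_N\in\mathcal K_M$ converge in distribution to a design $f$, that $A_N\in\mathcal V_k$ and $L_N\to\infty$, and that $\omega_{L_N}(f_N,A_N)\not\to0$. Let $g:\mathbb R^k\to[0,1]$ be continuous and let $0<\delta<1/2$. Then, along a subsequence, there are functions $g_N:\mathbb R^k\to[0,1]$ with $\|g_N-g\|_\infty\le2\delta$ such that the binary models with design $f_N$ and link $g_N(A_N^\top x)$ imitate a binary model with design $f$ and $d_0>k$.*

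In other words, fine oscillations of the design can combine with fine oscillations of the link to produce a direction that is not there. The link needs only an arbitrarily small change.

### 2.3. Estimating the CS and Its Dimension

Take $L=L_n=\lceil n^{1/(8p)}\rceil$, and let $\hat\Gamma(A)$ be $\Gamma_L(A)$ evaluated at the empirical distribution. If $C_A$ is the $n\times n$ matrix that subtracts within-cell means, then

$$\|\hat\Gamma(A)\|^2=n^{-2}\operatorname{tr}(K_YC_AK_XC_A),$$

where $(K_X)_{ij}=e^{-|X_i-X_j|^2/2}$ and $(K_Y)_{ij}=\gamma_1([\max(Y_i,Y_j),\infty))$. Given a threshold $\lambda_n$, the estimate is computed as follows.

Step 1: For $k=0,\dots,p-1$, let $\hat A_k$ minimize $\|\hat\Gamma(A)\|$ over $\mathcal V_k$. Set $\hat A_p=I_p$.

Step 2: Let $\hat d$ be the smallest $k<p$ with $\|\hat\Gamma(\hat A_k)\|\le\lambda_n$, or $p$ if there is none. Let $\hat S$ be the span of $\hat A_{\hat d}$.

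The criterion depends on $A$ only through the grouping of the observations. There are finitely many groupings, each described by polynomial inequalities, so a measurable minimizer exists. The *default threshold* is $\lambda_n=1/\log n$.

### 2.4. Theoretical Results

**Theorem 1.** *Let $\lambda_n\to0$ almost surely, where $\lambda_n$ may depend on the data. In every model the following statements hold almost surely.*

*(i) The estimate is exhaustive: $\|(I-P_{\hat S})P_{\mathcal S_{y|x}}\|\to0$, and so $\hat d\ge d_0$ for all large $n$. Moreover, $\hat A_{d_0}\hat A_{d_0}^\top\to P_{\mathcal S_{y|x}}$.*

*(ii) Let $B\in\mathcal V_{d_0}$ span the CS. If $\lambda_n\ge n^{-1/5}+\nu_{L_n}(B)\,\omega_{L_n}(f,B)$ for all large $n$, then $\hat d=d_0$ for all large $n$ and $P_{\hat S}\to P_{\mathcal S_{y|x}}$.*

Exhaustiveness therefore needs no further assumption, and neither does estimation with a known dimension. The whole difficulty lies in excluding spurious directions. With the default threshold, this succeeds whenever either $\nu_L(B)$ or $\omega_L(f,B)$ is $o(1/\log L)$.

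We now describe the exact requirement. Let $\mathcal D$ be any class of designs.

**Definition.** A set $\mathcal E\subset\mathcal D\times\mathcal V_k$ is *equiregular* if $\omega_{L_N}(f_N,A_N)\to0$ whenever $(f_N,A_N)\in\mathcal E$, $L_N\to\infty$, and $f_N$ converges in distribution to a member of $\mathcal D$. The class $\mathcal D$ is *tame* if, for each $1\le k<p$, the set $\mathcal D\times\mathcal V_k$ is a countable union of equiregular sets.

We call $\mathcal D$ *closed* if, for each $M$, it contains every limit in distribution of members of $\mathcal D\cap\mathcal K_M$.

**Theorem 2.** *(a) For any class $\mathcal D$ of designs, the following are equivalent.*

*(i) Some estimator satisfies $P_{\hat S}\to P_{\mathcal S_{y|x}}$ almost surely in every model with design in $\mathcal D$.*

*(ii) Some estimator satisfies $P(\hat d=d_0)\to1$ in every binary model with design in $\mathcal D$.*

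*(iii) The class $\mathcal D$ is tame.*

*These statements are implied by the next one. They are equivalent to it when $\mathcal D$ is a countable union of closed classes.*

*(iv) There is one sequence $\epsilon_L\to0$ such that $\omega_L(f,A)=O(\epsilon_L)$ for every $f\in\mathcal D$, $1\le k<p$ and $A\in\mathcal V_k$. The implied constant may depend on $f$ and $A$.*

*(b) Let $\mathcal D\subset\mathcal K_M$, $1\le k<p$ and $0<\alpha<1$, and consider all models with design in $\mathcal D$. There are tests of $d_0\le k$ that have level $\alpha$ for every $n$, and power tending to one at every alternative, if and only if $\mathcal D\times\mathcal V_k$ is itself equiregular.*

Remark 2.1. Whenever any consistent estimator exists, the estimator of Section 2.3 is consistent with a suitable threshold. The threshold depends on $\mathcal D$ and on the observed predictors, and is given in (D.1).

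Remark 2.2. The proof applies unchanged when $A\in\mathcal V_k$ is held fixed. Thus $Y\perp\!\!\!\perp X\mid A^\top X$ has a pointwise consistent test over $\mathcal D$ if and only if $\mathcal D\times\{A\}$ is a countable union of equiregular sets. For $\mathcal D\subset\mathcal K_M$, it has a valid and consistent test if and only if one such set suffices. Within our setting, this identifies the design assumptions that escape the obstruction of Shah and Peters (2020).

Forward methods take the opposite route and restrict the link. For measurable $g:\mathbb R^k\to[0,1]$, let $\bar g_L$ be its cellwise average under $\gamma_k$.

**Theorem 3.** *Let $1\le k<p$, and let $\mathcal L$ be any set of measurable functions $g:\mathbb R^k\to[0,1]$. The following are equivalent.*

*(i) There are tests whose rejection probability tends to zero under every design and every binary link $g(A^\top x)$ with $g\in\mathcal L$ and $A\in\mathcal V_k$, and tends to one in every binary model with $d_0>k$.*

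*(ii) There is one sequence $\epsilon_L\to0$ such that $\|g-\bar g_L\|_{L^2(\gamma_k)}=O(\epsilon_L)$ for every $g\in\mathcal L$.*

These conditions are weak, but familiar qualitative assumptions do not imply them. For $\eta>0$, let $\mathcal M_\eta$ consist of the binary models with a $C^\infty$ link in which the coordinates of $X$ are independent and identically distributed. Their common density is required to be $C^\infty$, with ratio to the standard normal density in $[e^{-\eta},e^\eta]$. Let $e_1,e_2$ be the first two coordinate vectors. Let $\mu_d$ be the uniform distribution on the $d$-dimensional subspaces containing $e_1+e_2$. These subspaces form a manifold of dimension $(d-1)(p-d)$.

**Theorem 4.** *Fix $\eta>0$ and $1\le d<p$. Suppose that an estimator satisfies $P(\hat d>d)\to1$ in every model of $\mathcal M_\eta$ with $d_0=d+1$. Then there is one design such that, for $\mu_d$-almost every $S$, some model of $\mathcal M_\eta$ with this design has $\mathcal S_{y|x}=S$ and*

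$$\limsup_{n\to\infty}P(\hat d>d)=1.$$

*Moreover, no estimator of $d_0$ is consistent over those models of $\mathcal M_\eta$ in which $d_0\in\{1,2\}$ and $E(X\mid P_{\mathcal S_{y|x}}X)$ is affine.*

Remark 2.3. Theorem 4 applies to cross-validation, information criteria, bootstrap rules and sequential tests alike. The failure occurs at a fixed distribution that does not change with $n$. There is no conflict with results that assume bounded derivatives, because derivatives in $\mathcal M_\eta$ may grow at infinity.

The last theorem shows that, for a given design, few subspaces can be affected.

**Theorem 5.** *For every design $f$ and every $1\le d<p$, there is a Borel set $\mathcal N_d(f)$ of $d$-dimensional subspaces, of Hausdorff dimension at most $(d-1)(p-d)$, with the following property. For every link whose CS has dimension $d$ and lies outside $\mathcal N_d(f)$, the estimator with the default threshold satisfies $P_{\hat S}\to P_{\mathcal S_{y|x}}$ almost surely. If $f$ is elliptically symmetric, $\mathcal N_d(f)$ is empty.*

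The manifold of all $d$-dimensional subspaces has dimension $d(p-d)$, so $\mathcal N_d(f)$ is a null set. For a single index it has Hausdorff dimension zero. By Theorem 4, the bound cannot be lowered for any estimator that is exhaustive in every model.

Remark 2.4. Hall and Li (1993) showed that linearity holds approximately in most directions when $p$ is large. Theorem 5 is a counterpart for fixed $p$: the weaker property needed for consistency holds at almost every subspace.

## 3. EXAMPLES

Example 1. For an elliptical design, Appendix G shows that $\omega_L(f,A)$ decays as a power of $L$ for every $A$. The class of all elliptical designs therefore satisfies Theorem 2(iv) with $\epsilon_L=1/\log(L+1)$. Linearity in every direction is thus sufficient for consistency under all links, whereas linearity at the CS alone is not.

Example 2. Suppose that $\|f(\cdot+v)-f\|_1=O(|v|^s)$ for some unknown $s>0$. This covers designs of bounded variation, including log-concave densities and finite normal mixtures, and hence the three simulation designs of Wang and Xia (2008). By (A.1) and (A.2), $\omega_L$ decays as a power of $L$. The default estimator is consistent under every link, including discontinuous and noiseless ones.

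Example 3. Suppose instead that $P(Y\le y\mid B^\top X=u)$ is Hölder continuous in $u$, uniformly in $y$, with any positive exponent. Since $E|X|<\infty$, the quantity $\nu_L(B)$ decays as a power of $L$. The default estimator is consistent under every design.

Example 4. A class consisting of one design is equiregular by Proposition 1(iii), so a known design permits valid tests of the dimension. In contrast, Theorems 2 and 4 show that the class of designs with independent coordinates is not tame.

## 4. CONCLUDING REMARKS

For the designs studied here, the CS can always be recovered exhaustively, but its dimension cannot always be determined. If the link is unrestricted, the exact requirement is tameness of the design class. If the design is unrestricted and the response is binary, it is a common approximation rate for the null links.

The results concern consistency for fixed $p$ and give no convergence rate for $\hat S$. Theorem 3 is proved only for binary responses. The estimator was chosen to settle an existence question: Step 1 is a global search, the choice of $L_n$ is conservative, and we make no claim about finite-sample performance.

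## APPENDIX A. PROOF OF PROPOSITION 1

For fixed $y$, the function $\Gamma(A)(y,\cdot)$ is the Fourier transform of

$$\{P(Y\le y\mid X=x)-P(Y\le y\mid A^\top X=A^\top x)\}f(x).$$

Uniqueness of Fourier transforms and right-continuity in $y$ give (i). Next,

$$\Gamma_L(A)-\Gamma(A)=E\{(E_Az-E_{A,L}z)\otimes(E_A\Phi-E_{A,L}\Phi)\},$$

so (ii) follows from the Cauchy–Schwarz inequality.

For (iii), let $S$ be the span of $A$, identified with $\mathbb R^k$. Put

$$q(u)=\int_{S^\perp}f(u+w)\,dw,\qquad Q(u)=\int_{S^\perp}\Phi(u+w)f(u+w)\,dw,$$

$$\tau_S(h)=\sup_{v\in S,\,|v|\le h}\int_S\big\{|q(u+v)-q(u)|+\|Q(u+v)-Q(u)\|\big\}\,du.$$

On a bounded cell of positive probability, let $\bar q$ and $\bar Q$ be the Lebesgue averages. Then $E_A\Phi=Q/q$ and $E_{A,L}\Phi=\bar Q/\bar q$ both have norm at most one. Hence

$$q\,\|Q/q-\bar Q/\bar q\|^2\le2\|Q-q\bar Q/\bar q\|\le2\big(\|Q-\bar Q\|+|q-\bar q|\big).$$

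Differences of points in a cell lie in a cube with $2^k$ times its volume. Integrating over the bounded cells, and using Markov's inequality for the outer cell, gives

$$\omega_L^2(f,A)\le2^{k+1}\tau_S(\sqrt p/L)+4E|X|/L.\tag{A.1}$$

Since $\Phi$ is 1-Lipschitz,

$$\tau_S(h)\le h+2\sup_{|v|\le h}\|f(\cdot+v)-f\|_1.\tag{A.2}$$

The right side does not depend on $S$ and tends to zero with $h$. This proves the first assertion in (iii).

Finally, writing $I_c$ for the indicator that $A^\top X$ lies in cell $c$,

$$\Gamma_L(A)=E(z\otimes\Phi)-\sum_c\frac{E(zI_c)\otimes E(\Phi I_c)}{EI_c},\tag{A.3}$$

with $0/0=0$. On the convex cone $\{|a|\le m,\ |b|\le m\}$, the map $(a,b,m)\mapsto ab/m$ changes by at most the sum of the absolute changes in its arguments. Cell boundaries are null sets, so $\Gamma_L$ is continuous in $A$ by dominated convergence. By (ii), $\Gamma$ is a uniform limit of continuous functions. ∎

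## APPENDIX B. PROOF OF PROPOSITION 2

Write $h_N\rightharpoonup h$ if $\int\psi h_N\to\int\psi h$ for every bounded measurable $\psi$. If $|h_N|\le f_N\in\mathcal K_M$, some subsequence converges in this sense. Indeed, bounded sequences in $L^2$ have weakly convergent subsequences, and $\int_{|x|>R}f_N\le M/R$.

**Lemma 1.** *Consider binary models with designs $f_N\in\mathcal K_M$ and links $g_N$. If $f_N\rightharpoonup f$ and $f_Ng_N\rightharpoonup fg$, they imitate the model with design $f$ and link $g$.*

*Proof.* Fix $n$. The joint densities of the sample are bounded in $L^2$. Their integrals converge against products of bounded, compactly supported functions of single observations. Such products span a dense subspace, so the joint densities converge weakly in $L^2$. Tightness extends the convergence to all bounded measurable statistics. ∎

**Lemma 2.** *Let $w,b_0,\dots,b_p$ be bounded measurable functions on an open subset of $\mathbb R^p$, where the $b_j$ have pairwise disjoint supports. Then there is a $j$ such that, for every $v$, the equation $\partial_v(w+b_j)=0$ implies $\partial_vb_j=0$.*

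*Proof.* Otherwise there are $p+1$ nonzero distributions $\partial_{v_j}b_j=-\partial_{v_j}w$. Their supports are disjoint, so they are linearly independent. But they lie in the span of the $p$ partial derivatives of $w$. ∎

We now prove the proposition, passing to subsequences without changing notation. We may assume that $f_N\rightharpoonup f$, that $A_N\to A$, and that $\omega_{L_N}(f_N,A_N)$ is bounded away from zero.

*Step 1: an oscillating function of the index.* The quantity $\omega_L^2$ is an integral over $t$ of a uniformly bounded function. By the reverse Fatou lemma, there is a function $\phi$, equal to $\cos(t^\top x)$ or $\sin(t^\top x)$ for some fixed $t$, such that along a subsequence

$$r_N(A_N^\top X):=\tfrac12\big(E_{A_N}\phi-E_{A_N,L_N}\phi\big)$$

satisfies $Er_N^2\ge c>0$. These expectations are under $f_N$. We may take $|r_N|\le1$ everywhere. Also, $r_N$ has mean zero on every cell, and $E(r_N\phi)=2Er_N^2\ge2c$.

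*Step 2: its limit is not a function of the index.* Along a further subsequence, $f_N\,r_N(A_N^\top\cdot)\rightharpoonup fr$ with $|r|\le1$. The limit has this form because $f_N(1\pm r_N)\ge0$. Since $\int fr\phi\ge2c$, the function $r$ is nonzero on a set of positive probability.

Let $\psi$ be Lipschitz with compact support in $\mathbb R^k$. The zero cell means give

$$E\{r_N(A_N^\top X)\psi(A_N^\top X)\}=O(1/L_N).$$

Also, $\psi(A_N^\top x)\to\psi(A^\top x)$ locally uniformly. By tightness, $\int fr\,\psi(A^\top x)\,dx=0$. Thus $E(r\mid A^\top X)=0$ under $f$, and $r$ is not a function of $A^\top x$.

*Step 3: the dimension increases.* Choose nonzero smooth functions $\chi_0,\dots,\chi_p$ with values in $[0,1]$ and disjoint compact supports in the open set $A^\top\Omega_f$. Apply Lemma 2 on $\Omega_f$ with

$$w(x)=(1-2\delta)g(A^\top x)+\delta\{1+r(x)\}/2,\qquad b_j(x)=\delta\chi_j(A^\top x).$$

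For the resulting $j$, define

$$g_N=(1-2\delta)g+\delta(1+r_N)/2+\delta\chi_j.$$

This function takes values in $[0,1]$ and is within $2\delta$ of $g$. Continuity of $g$ and $\chi_j$ gives $f_N\,g_N(A_N^\top\cdot)\rightharpoonup f(w+b_j)$. By Lemma 1, the models imitate the model with design $f$ and link $w+b_j$.

Let $v$ be orthogonal to the CS of this limit. By (2.1) and the choice of $j$, the derivative of $\chi_j$ along $A^\top v$ vanishes. Since $\chi_j$ is nonzero with compact support, $A^\top v=0$. The CS therefore contains the span of $A$. The inclusion is strict by Step 2, so $d_0>k$. ∎

## APPENDIX C. PROOF OF THEOREM 1

Let $\mathcal C$ consist of all intersections of at most $2p$ half-spaces in $\mathbb R^p$, together with their complements. It is a Vapnik–Chervonenkis class containing the whole space, all orthants, and the preimages of all cells. With $\mathbb P_n$ the empirical measure, put

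$$\xi(y,t)=\max_\psi\sup_{c\in\mathcal C}\big|(\mathbb P_n-P)\{\psi\,I(X\in c)\}\big|,$$

where $\psi$ ranges over $1$, $I(Y\le y)$, $e^{it^\top X}$ and the product of the last two.

For a fixed multiplier bounded by one, the maximal inequality for such classes gives $E\xi^2(y,t)\le C_p/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Changing one observation changes the $L^2(\gamma_1\times\gamma_p)$ norm of $\xi$ by at most $2/n$. The bounded differences inequality then gives $\|\xi\|\le C_p'(\log n/n)^{1/2}$ with probability at least $1-n^{-2}$.

There are $O(n^{1/4})$ cells. By (A.3), $\|\hat\Gamma(A)-\Gamma_{L_n}(A)\|\le C_p''n^{1/4}\|\xi\|$ for every $A$. Let $F_f$ and $F_n$ be the true and empirical distribution functions of $X$. For $n\ge n_0(p)$ and in every model, with probability at least $1-n^{-2}$,

$$\max_{k<p}\sup_{A\in\mathcal V_k}\|\hat\Gamma(A)-\Gamma_{L_n}(A)\|\le n^{-1/5},\qquad\|F_n-F_f\|_\infty<\frac1{2L_n}.\tag{C.1}$$

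By the Borel–Cantelli lemma, almost surely (C.1) holds for all large $n$. Proposition 1 then shows that $\hat\Gamma\to\Gamma$ uniformly.

Suppose that $\hat d=k<p$ and $\hat A_k\to A$ along a subsequence. Since $\lambda_n\to0$, continuity gives $\Gamma(A)=0$, so the span of $A$ contains the CS. The case $\hat d=p$ is trivial, and compactness proves exhaustiveness. If $d_0<p$ and $B$ spans the CS, then $\|\hat\Gamma(\hat A_{d_0})\|\le\|\hat\Gamma(B)\|\to0$. Every limit point of $\hat A_{d_0}$ therefore spans the CS. This proves (i).

On the event (C.1), every $A\in\mathcal V_k$, $k<p$, whose span contains the CS satisfies

$$\|\hat\Gamma(A)\|\le n^{-1/5}+\nu_{L_n}(A)\,\omega_{L_n}(f,A).\tag{C.2}$$

Taking $A=B$ gives $\hat d\le d_0$ for all large $n$ under the condition in (ii). If $d_0=p$, this inequality is automatic. ∎

## APPENDIX D. PROOF OF THEOREM 2

Statement (i) implies (ii), because projections of different ranks are at distance one.

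*(ii) implies (iii).* Fix $1\le k<p$. Let $\mathcal G$ be the space of measurable functions $\mathbb R^k\to[0,1]$ with the $L^1(\gamma_k)$ metric. It is complete, and it has a countable base of balls $O_1,O_2,\dots$ with continuous centers. Let $\pi_n(f,A,g)$ be the probability of $\hat d>k$ under design $f$ and link $g(A^\top x)$.

Fix $(f,A)\in\mathcal D\times\mathcal V_k$. Since $A^\top X$ has a density, convergence in $\mathcal G$ implies convergence of the models in total variation. Hence $\pi_n$ is continuous in $g$. By (ii), the closed sets

$$\{g:\ \pi_n(f,A,g)\le1/2\text{ for all }n\ge m\},\qquad m=1,2,\dots,$$

cover $\mathcal G$. By Baire's theorem, one of them contains some $O_i$. It follows that $\mathcal D\times\mathcal V_k$ is the union, over positive integers $m,i,M$, of

$$\mathcal E_{m,i,M}=\{(f,A):\ f\in\mathcal D\cap\mathcal K_M,\ \ \pi_n(f,A,g)\le1/2\text{ for all }n\ge m,\ g\in O_i\}.$$

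Suppose that one of these sets is not equiregular. Apply Proposition 2 with $g$ the center of $O_i$ and $2\delta$ less than its radius. Then $g_N\in O_i$, so every imitating model has $P(\hat d>k)\le1/2$ for all $n\ge m$. Letting $N\to\infty$ for each fixed $n$ gives the same bound in the imitated model. That model has its design in $\mathcal D$ and has $d_0>k$, which contradicts (ii).

*(iii) implies (i).* List the equiregular sets, for all $k$, as $\mathcal E_1,\mathcal E_2,\dots$. With $\sup\emptyset=0$, define

$$\hat e_j=\sup\Big\{\omega_{L_n}(f',A):\ (f',A)\in\mathcal E_j,\ \|F_{f'}-F_n\|_\infty<\frac1{2L_n}\Big\},$$

$$\lambda_n=n^{-1/5}+\Big(\sum_j2^{-j}\hat e_j\Big)^{1/2}.\tag{D.1}$$

Each $F_{f'}$ is uniformly continuous, so $\|F_{f'}-F_n\|_\infty$ is continuous in the data. Thus $\hat e_j$ is lower semicontinuous, and hence measurable.

Let the true design be $f\in\mathcal D$, and suppose that (C.1) holds for all large $n$. Every $f'$ in the supremum then satisfies $\|F_{f'}-F_f\|_\infty<1/L_n$. Equiregularity, applied to near-maximizers, gives $\hat e_j\to0$ for each $j$. Since $\hat e_j\le1$, we obtain $\lambda_n\to0$.

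If $1\le d_0<p$, then $(f,B)\in\mathcal E_j$ for some $j$, and $\hat e_j\ge\omega_{L_n}(f,B)$. Once $\omega_{L_n}(f,B)\le2^{-j}$, it follows that $\lambda_n\ge n^{-1/5}+\omega_{L_n}(f,B)$. Theorem 1(ii) applies. It also applies for $d_0=0$, where $\omega_L=0$. For $d_0=p$, Theorem 1(i) suffices.

*Statement (iv).* If (iv) holds, we may take $\epsilon_L>0$. The sets $\{(f,A):\omega_L(f,A)\le j\epsilon_L\text{ for all }L\}$, $j\geq 1$, then form an equiregular cover.

Conversely, let $\mathcal D$ be tame and a countable union of closed classes $\mathcal D_l$. Restrict each equiregular set to designs in $\mathcal D_l\cap\mathcal K_M$, for all integers $l$ and $M$, and list the resulting sets as $\mathcal E_j'$. By tightness and closedness, every sequence of designs from $\mathcal E_j'$ has a subsequence converging to a member of $\mathcal D$. Equiregularity therefore forces $\sup_{\mathcal E_j'}\omega_L\to0$. Statement (iv) holds with $\epsilon_L=\sum_j2^{-j}\sup_{\mathcal E_j'}\omega_L$.

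*Part (b).* If $\mathcal D\times\mathcal V_k$ is not equiregular, Proposition 2 supplies an alternative that is imitated by null models. Every level-$\alpha$ test has power at most $\alpha$ there, for every $n$.

If it is equiregular, define $\hat e$ as above from this single set. Reject when $n\ge\max\{n_0(p),\alpha^{-1/2}\}$ and $\|\hat\Gamma(\hat A_k)\|>n^{-1/5}+\hat e$. By (C.1) and (C.2), the level is at most $\alpha$. At an alternative, $\hat e\to0$ while $\|\hat\Gamma(\hat A_k)\|\to\min_A\|\Gamma(A)\|>0$ almost surely. ∎

## APPENDIX E. PROOF OF THEOREM 3

*(ii) implies (i).* We may assume that $0<\epsilon_L<1$. Let $h=g-\bar g_L$, so that $|h|\le1$. Splitting at $|X|=R$ and using the Cauchy–Schwarz inequality gives, under any design,

$$\nu_L^2(A)\le Eh^2(A^\top X)\le C_p\|f\|_2\,e^{R^2/4}\|h\|_{L^2(\gamma_k)}+E|X|/R.$$

With $R=R_L=\{\log(1/\epsilon_L)\}^{1/2}$, this yields $\nu_L(A)=O(R_L^{-1/2})$. Take $\lambda_n=n^{-1/5}+R_{L_n}^{-1/4}$, and reject when $\hat d>k$. Inequality (C.2) handles the null models, and Theorem 1(i) handles the alternatives.

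*(i) implies (ii).* Fix the index $u=(x_1,\dots,x_k)$, and let $\varphi$ be the density of $\gamma_p$. The densities between $\varphi/2$ and $2\varphi$ form a complete separable space under the $L^1$ metric. Apply Baire's theorem in this space, as in Appendix D. It covers $\mathcal L$ by countably many sets $\mathcal L_{m,i}$. For $g\in\mathcal L_{m,i}$, the rejection probability is at most $1/2$ for all $n\ge m$ and all designs in the $i$th basic ball.

It suffices to prove that $\|g-\bar g_L\|_{L^2(\gamma_k)}\to0$ uniformly on each $\mathcal L_{m,i}$. The resulting rates can then be summed with geometric weights.

Suppose otherwise. Then there are $g_N\in\mathcal L_{m,i}$ and $L_N\to\infty$ such that $r_N=g_N-\overline{(g_N)}_{L_N}$ satisfies $\int r_N^2\,d\gamma_k\ge c>0$. Since $r_N$ has zero cell means, it tends to zero in the weak-star topology of $L^\infty$. Along a subsequence, $g_N\to g$ and $r_Ng_N\to\sigma$ in the same topology. Because $\int r_Ng_N\,d\gamma_k=\int r_N^2\,d\gamma_k\ge c$, the function $\sigma$ is nonzero on a subset of positive measure of some cube $[-R,R]^k$.

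For $j=0,\dots,p$, put

$$\psi_j(x)=\operatorname{sign}(x_p)\,I\big(\max_{l<p}|x_l|\le R,\ \ 2j\le|x_p|\le2j+1\big).$$

Let $f$ be the center of the $i$th ball. For a sufficiently small $\delta>0$, that ball contains all the densities

$$f_N=(1-\delta)f+\delta\varphi\{1+r_N(u)\psi_j/2\}.$$

By Lemma 1, the models with design $f_N$ and link $g_N(u)$ imitate the model with design $f^*=(1-\delta)f+\delta\varphi$ and link $g(u)+b_j$, where

$$b_j=\delta\varphi\,\sigma(u)\psi_j/(2f^*).$$

The $b_j$ are nonzero and have disjoint compact supports. In particular, $\partial_vb_j=0$ forces $v=0$. By Lemma 2, one of the imitated models has $d_0=p$. Its rejection probability is at most $1/2$ for all $n\ge m$, which contradicts (i). ∎

## APPENDIX F. PROOF OF THEOREM 4

Write $s=x_1+x_2$. For $j\ge1$, choose smooth functions $a_j$ and $c_j$ with values in $[0,1]$. The function $a_j$ is nonzero and supported in $[2j,2j+1]$. The function $c_j$ is supported in $[4j-1,4j+3]$ and equals one on $[4j,4j+2]$.

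Start with the standard normal marginal density $q_0$ and the links $g_{0,S}(x)=\frac12+\frac18e^{-|P_Sx|^2}$, where $S$ contains $e_1+e_2$. Define recursively

$$q_j(t)\propto q_{j-1}(t)\{1+\eta_ja_j(t)\cos(N_jt)\},\qquad g_{j,S}=g_{j-1,S}+\eta_jc_j(s)\cos(N_js).$$

Let $P_{j,S}$ be the model with independent coordinates of density $q_j$ and link $g_{j,S}$. Its total variation distance from $P_{j-1,S}$ is at most $C_p\eta_j$, whatever the values of $N_j$ and $S$. We choose $\eta_j$, a sample size $n_j$, and $N_j$, in that order, starting from $n_0=1$.

First, take $0<\eta_j\le2^{-j-3}\min(\eta,1)$ with $C_p\eta_jn_{j-1}\le2^{-j}$. The first bound keeps all the models below in $\mathcal M_\eta$.

Second, consider the limit as $N_j\to\infty$. Expand the products into complex exponentials. By the Riemann–Lebesgue lemma, only the terms of zero frequency survive, and the normalizing constants tend to one. The zero-frequency term of $\cos(Nx_1+Nx_2)\cos(Nx_1)\cos(Nx_2)$ is $1/4$. By Lemma 1, the models $P_{j,S}$ therefore imitate the model $P^*_{j,S}$ with marginal density $q_{j-1}$ and link

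$$g_{j-1,S}(x)+\tfrac14\eta_j^3\,a_j(x_1)a_j(x_2).$$

Suppose that this link has zero derivative along $v$. On the half-space $s<3$ it equals $g_{0,S}$, so $v\perp S$. Then $g_{j-1,S}$ has zero derivative along $v$, and hence so does $a_j(x_1)a_j(x_2)$. This forces $v_1=v_2=0$. The CS of $P_{j,S}^*$ is thus $S+\operatorname{span}(e_1,e_2)$, which has dimension $d+1$ for $\mu_d$-almost every $S$. By hypothesis and dominated convergence, we can choose $n_j>n_{j-1}$ such that

$$\int P^*_{j,S}(\hat d_{n_j}\le d)\,d\mu_d(S)<2^{-j}.$$

Third, by imitation and dominated convergence, choose $N_j$ so large that the same strict inequality holds with $P_{j,S}$ in place of $P^*_{j,S}$.

Let $P_{\infty,S}$ be the total variation limit as $j\to\infty$. Its design does not depend on $S$. Only finitely many perturbations meet any compact set, and the product of the normalizing constants converges, so $P_{\infty,S}\in\mathcal M_\eta$. Its link is a function of $P_Sx$ and equals $g_{0,S}$ on $s<3$. Hence its CS is $S$.

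The laws of $n_j$ observations under $P_{\infty,S}$ and $P_{j,S}$ differ in total variation by at most $n_j\sum_{l>j}C_p\eta_l\le2^{-j}$. Consequently,

$$\int\sum_jP_{\infty,S}(\hat d_{n_j}\le d)\,d\mu_d(S)<\infty.$$

Thus $P_{\infty,S}(\hat d_{n_j}>d)\to1$ for $\mu_d$-almost every $S$.

For $d=1$, the argument uses only models whose CS is $\operatorname{span}(e_1+e_2)$ or $\operatorname{span}(e_1,e_2)$. By independence and exchangeability, both $E(X\mid X_1+X_2)$ and $E(X\mid X_1,X_2)$ are affine. This proves the last assertion. ∎

## APPENDIX G. PROOF OF THEOREM 5

Let $\mathcal N_d(f)$ be the set of $S$ for which there is no $c>0$ with $\tau_S(h)=O(h^c)$ as $h\to0$. Rotations act continuously on $L^1$, so $\tau_S(h)$ is continuous in $S$. It is also monotone in $h$, and therefore $\mathcal N_d(f)$ is Borel. Outside this set, (A.1) and Theorem 1 give consistency with the default threshold.

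Put $m=(d-1)(p-d)$, and suppose that $\mathcal N_d(f)$ has Hausdorff dimension greater than $m$. Frostman's lemma (Mattila, 1995, Theorem 8.8) gives $\beta\in(0,1]$ and a probability measure $\mu$ on this set that assigns mass at most $Cr^{m+\beta}$ to every ball of radius $r$.

Let $\zeta\in\mathbb R^p$ and $0<r\le|\zeta|$. A subspace within distance $r$ of $\zeta$ is within distance $Cr/|\zeta|$ of a subspace containing $\zeta$. The subspaces containing $\zeta$ form a compact manifold of dimension $m$, so they can be covered by $C(|\zeta|/r)^m$ balls of radius $r/|\zeta|$. Hence

$$\mu\{S:\operatorname{dist}(\zeta,S)\le r\}\le C(r/|\zeta|)^\beta.$$

This bound is trivial for $r>|\zeta|$. Summing over dyadic $r\geq 1$ gives

$$\int\{1+\operatorname{dist}(\zeta,S)\}^{-2}\,d\mu(S)\le C(1+|\zeta|)^{-\beta}.\tag{G.1}$$

Let $\psi\in L^2$ be supported in a unit cube, and let $\chi$ be a translate of a fixed smooth, compactly supported function equal to one on that cube. From $\psi=\psi\chi$ and the Cauchy–Schwarz inequality, the Fourier transforms satisfy $|\hat\psi|^2\le C|\hat\psi|^2*|\hat\chi|$. The rapid decay of $\hat\chi$ gives

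$$\int_S|\xi|^\beta|\hat\chi(\xi-\zeta)|\,d\xi\le C(1+|\zeta|)^\beta\{1+\operatorname{dist}(\zeta,S)\}^{-2}.$$

Combining these two bounds with (G.1) and Plancherel's identity,

$$\int\!\!\int_S|\xi|^\beta|\hat\psi(\xi)|^2\,d\xi\,d\mu(S)\le C\|\psi\|_2^2.\tag{G.2}$$

The Fourier transform of the marginal $\psi_S(u)=\int_{S^\perp}\psi(u+w)\,dw$ is the restriction of $\hat\psi$ to $S$. For $v\in S$ with $|v|\le h\le1$, it follows that

$$\|\psi_S(\cdot+v)-\psi_S\|_2^2\le Ch^\beta\int_S|\xi|^\beta|\hat\psi(\xi)|^2\,d\xi.\tag{G.3}$$

Apply (G.2) and (G.3) to the restrictions of $f$ and of $e^{it^\top x}f$ to a unit cube, and integrate over $t$. The marginals are supported in balls of bounded radius, so their $L^1$ norms are controlled by their $L^2$ norms. Each cube therefore contributes at most $Ch^{\beta/2}\|f\|_2$ to $\int\tau_S(h)\,d\mu$. For an integer $R$, the part of $f$ outside $[-R,R]^p$ contributes at most $4E|X|/R$. Thus

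$$\int\tau_S(h)\,d\mu(S)\le C\big(R^ph^{\beta/2}+R^{-1}\big).$$

Choosing $R$ of order $h^{-c}$, with $c=\beta/(2p+2)$, bounds the right side by $Ch^c$. Hence $\sum_j2^{jc/2}\tau_S(2^{-j})<\infty$ for $\mu$-almost every $S$. By monotonicity, $\tau_S(h)=O(h^{c/2})$ for these $S$. This contradicts $\mu\{\mathcal N_d(f)\}=1$ and proves the dimension bound.

The same argument is valid when $t$ has any centered spherical normal law. For a spherical design, $\tau_S$ then does not depend on $S$. The exceptional set is either empty or everything, so it is empty.

For an elliptical design, write $X=a+\Sigma^{1/2}X_0$ with $X_0$ spherical. Each projection of $X$ is an invertible affine function of a projection of $X_0$, which changes $h$ by at most a constant factor. The frequency $t$ is replaced by $\Sigma^{1/2}t$, whose density is bounded by a multiple of a spherical normal density. The power bound on $\tau_S$ therefore carries over to every $S$. ∎
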